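\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Tc}{\mathcal T}
\newcommand{\bN}{\bar N}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Order of the Least-Squares Error\\ in Identifying LTI Systems from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least-squares estimate of the first $T$ Markov parameters of a stable, partially observed linear system driven by Gaussian inputs and noise. Oymak and Ozay, and later authors, bounded its spectral norm error from above. We determine this error up to absolute constants, for every stable system and every failure probability $\delta\le1/2$, once the trajectory exceeds an explicit length. The answer is a three-term formula in the noise spectrum averaged over $T$ frequency bands, and it can be smaller than the earlier bounds by a factor $\sqrt{T/\log T}$. A $\sqrt T$ improvement conjectured by Oymak and Ozay turns out to hold for systems with few outputs and to fail in general. When the horizon covers the memory of the system and the truncation error is below the noise level, no estimator of unconstrained Markov parameters beats the formula.
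\end{abstract}

\section{Introduction}
Estimating the impulse response is the first step of many procedures that build a state-space model from data. The usual estimator regresses each output on the last $T$ inputs, and its error is inherited by the realization or controller computed afterwards. The limiting distribution of this estimator is classical \cite{ljung}. That distribution does not by itself tell us the size of the error when the horizon and the dimensions are large and the trajectory is finite.

The first single-trajectory guarantee in our setting is due to Oymak and Ozay \cite[Theorem 3.2]{oo}. They suggested that some of its logarithms could be removed, and that its unknown-state term was too large by a factor $\sqrt T$. Later work falls into three groups. (i) The conditioning of the input matrix was sharpened in \cite{dmr,lee,dm}. With $p$ inputs and failure probability $\delta$, order $T(p+\log(T/\delta))$ samples suffice \cite[Theorem 2.1]{dm}. (ii) Other estimators were designed for marginally stable systems \cite{sbr,blmy} and for systems of low or unknown order \cite{srd,lee,dm}. Along the way, Simchowitz, Boczar and Recht \cite{sbr} proved a least-squares bound in terms of the empirical noise level, valid even for adversarial noise. (iii) Bounds that match the limiting variance were obtained for the excess risk of dependent regression \cite{ztpm} and, by Zhou and Tu \cite{zt}, for fully observed systems. The latter are sharp on each instance in Frobenius norm, and sharp up to polylogarithmic factors in spectral norm. For partially observed systems, all the spectral norm bounds that we know of lose a polynomial factor on some systems.

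In this paper we close that gap. Theorem \ref{thm:main} gives upper and lower bounds on the error that agree up to an absolute constant on each individual system. Theorem \ref{thm:simple} is a simpler upper bound that involves no mixing time. It yields a term-by-term improvement of the theorem of Oymak and Ozay. In Section \ref{sec:minimax} we compare least squares with arbitrary estimators, and in Section \ref{sec:ex} we evaluate the bounds on two examples. The proofs show that the error has the same order as the norm of a matrix made of $T$ consecutive samples of a stationary Gaussian process, and then compute that norm.

\section{Problem Setup}
We begin with notation. The spectral norm is $\|\cdot\|$, the conjugate transpose is $Y^*$, and $\langle H,Y\rangle=\tr(H^*Y)$. For a random matrix, $\|Y\|_{L_q}=(\E\|Y\|^q)^{1/q}$, and $\Cov(Y)$ is the covariance of its vectorization. The letters $c,c_0,c_1,\dots$ denote positive absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

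The system has state $x_t\in\R^n$, input $u_t\in\R^p$ and output $y_t\in\R^m$:
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad x_1=0 .
\]
\textbf{Assumptions:} The vectors $u_t\sim\Nn(0,\sigma_u^2I)$, $w_t\sim\Nn(0,\Sigma_w)$ and $z_t\sim\Nn(0,\Sigma_z)$ are all independent, and the spectral radius satisfies $\rho(A)<1$. The covariances $\Sigma_w,\Sigma_z$ may be singular. Controllability and observability are not required. The object to be estimated is
\[
G=[D,\ CB,\ CAB,\ \dots,\ CA^{T-2}B]\in\R^{m\times Tp}.
\]

\subsection{Least-Squares Procedure}
One trajectory is observed up to time $\bN=N+T-1$. Let $\bar u_t=[u_t^*,\dots,u_{t-T+1}^*]^*$, define $\bar w_t$ likewise, and put $F=[0,\ C,\ CA,\ \dots,\ CA^{T-2}]$. For $t\ge T$,
\begin{equation}\label{eq:res}
y_t=G\bar u_t+\xi_t,\qquad \xi_t=z_t+F\bar w_t+CA^{T-1}x_{t-T+1}.
\end{equation}
Let $U\in\R^{N\times Tp}$ have rows $\bar u_T^*,\dots,\bar u_{\bN}^*$. The estimator is the one studied in \cite{oo},
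\[
\hat G=\Big(\sum_{t=T}^{\bN}y_t\bar u_t^*\Big)(U^*U)^{\dagger}.
\]
The residuals $\xi_t$ are correlated in time. They also depend on $U$, through the inputs $u_s$ with $s\le t-T$.

\section{Results on Learning Markov Parameters}
The bounds are stated through the steady state of the system. The steady-state covariance of $x_t$ is
\[
\Gamma=\sum_{k\ge0}A^k(\Sigma_w+\sigma_u^2BB^*)(A^*)^k .
\]
Let $\zeta_t$ be the residual \eqref{eq:res} of the system started at time $-\infty$. It is a stationary process, with $\E\zeta_{t+k}\zeta_t^*=\frac1{2\pi}\int_0^{2\pi}e^{\ii k\omega}S(\omega)\,d\omega$. Writing $\Psi=(e^{\ii\omega}I-A)^{-1}$, its spectral density is
\begin{equation}\label{eq:S}
S(\omega)=\Sigma_z+C\Psi\Sigma_w\Psi^*C^*+\sigma_u^2\,(CA^{T-1}\Psi B)(CA^{T-1}\Psi B)^* .
\end{equation}
Our first result uses three summaries of $S$:
\[
\Sigma=\E\zeta_t\zeta_t^*,\qquad \tau=\sup_\omega\tr S(\omega),\qquad h=\sup_\omega\|S(\omega)\| .
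\]

\begin{theorem}\label{thm:simple}
Let $0<\delta\le1/2$ and $N\ge c_0T(p+\log(T/\delta))$. With probability at least $1-\delta$,
\[
\|\hat G-G\|\lesssim\frac{\sqrt{Tp\,\|\Sigma\|+\tau+h\log(m/\delta)}}{\sigma_u\sqrt N}.
\]
\end{theorem}

\noindent\textbf{Remark:} Treating the residual as white noise at its peak level would give $h(Tp+m)$ under the square root. Here the number of regressors $Tp$ multiplies only the variance $\|\Sigma\|$. For a mode with time constant $t$, the ratio $h/\|\Sigma\|$ is of order $t$.

\medskip
The exact order depends on $S$ only at frequency resolution $1/T$. For $0\le j<T$, define
\[
I_j=\Big[\frac{2\pi j}T,\frac{2\pi(j+1)}T\Big),\qquad S_j=\frac T{2\pi}\int_{I_j}S(\omega)\,d\omega .
\]
Let $s_1\ge\dots\ge s_T$ be the numbers $\|S_j\|$ in decreasing order, and set
\begin{equation}\label{eq:R}
R(\delta)^2=Tp\,\|\Sigma\|+\max_{0\le j<T}\tr S_j+\max_{1\le j\le T}s_j\log(j/\delta).
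\end{equation}
The required trajectory length involves the mixing time of the state. Put
\[
t_*=\min\{t\ge1:\ A^t\Gamma(A^*)^t\preceq\Gamma/4\},\qquad L=T+t_*,\qquad N_*=L\big(p+\log(L/\delta)\big).
\]
The time $t_*$ does not depend on the state basis. It is finite because $A$ preserves the range of $\Gamma$ and $A^t\to0$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1,c_2>0$ such that the following holds for every stable system, every $T\ge1$ and every $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] If $N\ge c_0T(p+\log(T/\delta))$, then with probability greater than $1-\delta$,
\[
\|\hat G-G\|\le c_2\sqrt{1+\frac{N_*}N}\;\frac{R(\delta)}{\sigma_u\sqrt N}.
\]
\item[(ii)] If $N\ge c_0N_*$, then with probability greater than $\delta$,
\[
\|\hat G-G\|\ge c_1\frac{R(\delta)}{\sigma_u\sqrt N}.
\]
\end{enumerate}
In particular, for $N\ge c_0N_*$, the $(1-\delta)$-quantile of $\|\hat G-G\|$ is $\asymp R(\delta)/(\sigma_u\sqrt N)$.
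\end{theorem}

In this range of $N$, no other analysis of $\hat G$ can improve the bound by more than a constant on any system. The first term of \eqref{eq:R} is the noise in the worst output direction, summed over all regressors. The second is the noise in the worst frequency band, summed over all outputs. The third is the largest fluctuation among the bands. For white noise of variance $\sigma_z^2$ we get $R(\delta)^2\asymp\sigma_z^2(Tp+m+\log(1/\delta))$. For a single output we get $R(\delta)^2\asymp Tp\,\Sigma+s_1\log(1/\delta)$. Section \ref{sec:ex} shows that neither the $\log j$ in \eqref{eq:R} nor the factor $\sqrt{1+N_*/N}$ can be dropped.

\subsection{Separating the Three Sources of Error}
Take $\Sigma_w=\sigma_w^2I$ and $\Sigma_z=\sigma_z^2I$. Following \cite{oo}, assume $\Phi=\sup_{k\ge0}\|A^k\|/\rho(A)^k<\infty$ and put
\[
\sigma_e=\Phi\,\|CA^{T-1}\|\sqrt{\frac{T\|\Gamma\|}{1-\rho(A)^{2T}}}.
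\]
Theorem 3.2 of \cite{oo} assumes $N\gtrsim Tp\,\Theta$, where $\Theta=\log^2(2Tp)\log^2(2Np)$. It bounds the error by $(R_z+R_w+R_e)/(\sigma_u\sqrt N)$, where
\[
R_z\asymp\sigma_z\sqrt{Tp+m},\quad R_w\gtrsim\sigma_w\|F\|\sqrt{T(p+n)\Theta},\quad R_e\asymp\sigma_e\sqrt{\Big(1+\frac{mT}{N(1-\rho(A)^T)}\Big)(Tp+m)} .
\]
Let $\|F\|_{\mathcal H_\infty}=\sup_\omega\|\sum_{k=0}^{T-2}CA^ke^{-\ii k\omega}\|$, which is at most $\sqrt T\|F\|$.

\begin{corollary}\label{cor}
Let $d=\min\{m,n\}$. Put $d_e=\log d$ if $\sigma_w=0$, and $d_e=d$ otherwise. Under the hypotheses of Theorem \ref{thm:simple}, with probability at least $1-\delta$ we have $\|\hat G-G\|\lesssim(R_z'+R_w'+R_e')/(\sigma_u\sqrt N)$, where
\begin{align*}
R_z'&=\sigma_z\sqrt{Tp+m+\log(1/\delta)},\\
R_w'&=\sigma_w\|F\|\sqrt{Tp}+\sigma_w\|F\|_{\mathcal H_\infty}\sqrt{d+\log(1/\delta)},\\
R_e'&=\sigma_e\sqrt{p+d_e+\log(1/\delta)} .
\end{align*}
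\end{corollary}

The failure probability in \cite{oo} satisfies $\log(1/\delta)\lesssim\min\{m,\Theta\}$, so the corollary contains their theorem up to constants. Their conjecture was that $\sigma_e$ can be replaced by $\sigma_e/\sqrt T$. At any fixed confidence level, the corollary proves this whenever $d_e\lesssim p$. That covers all systems with $m\lesssim p$, and all systems without process noise that have $\log m\lesssim p$. Section \ref{sec:ex} gives a counterexample to the unrestricted statement.

\section{Least Squares versus Arbitrary Estimators}\label{sec:minimax}
Theorem \ref{thm:main}(ii) concerns one estimator. To compare it with all others, fix a system and let its first $T$ Markov parameters vary freely. For $\Delta\in\R^{m\times Tp}$, let $\Pro_\Delta$ be the law of $(u_t,\ y_t+\Delta\bar u_t)_{1\le t\le\bN}$, with $u_s=0$ for $s\le0$. This is a trajectory of a stable system with Markov matrix $G+\Delta$. The least-squares error does not depend on $\Delta$. Write $R^0(\delta)$ and $t_*^0$ for $R(\delta)$ and $t_*$ computed with $B=0$.

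\begin{theorem}\label{thm:minimax}
Let $T\ge4t_*^0$, $N\ge T(p+\log T)$ and $0<\delta\le1/2$. For every estimator $\tilde G$, even one that knows $A,B,C,D,\Sigma_w,\Sigma_z$, there is a $\Delta$ with
\[
\Pro_\Delta\Big(\|\tilde G-(G+\Delta)\|\ge c\,\frac{R^0(\delta)}{\sigma_u\sqrt N}\Big)\ge\delta .
\]
\end{theorem}

For $N\gtrsim T(p+\log(T/\delta))$ this order is attained: subtract the known response to the input and apply Theorem \ref{thm:main}(i) with $B=0$. Plain least squares uses no such knowledge. It attains the same order once $N\ge c_0N_*$ and $R(\delta)\lesssim R^0(\delta)$. In the setting of Corollary \ref{cor}, the last condition holds if $\sigma_e\le\sigma_z$, because the third term of \eqref{eq:S} is at most $4\sigma_e^2I$ by \eqref{eq:he}. The theorem does not apply to classes with a bound on the system order, where low-rank methods can do better \cite{lee,dm}.

\section{Examples}\label{sec:ex}
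Both examples have $\sigma_u=1$, $C=I$, $D=0$ and $\Sigma_z=0$.

\medskip\noindent\textbf{A damped cyclic shift.} Let $m=n=T$, $p=1$ and $\Sigma_w=0$. Take $A=\rho\Pi$, where $\Pi$ is the cyclic shift and $\rho=2^{-1/T}$, and let $B$ be the first basis vector. The system is controllable and observable, with
\[
\Phi=1,\qquad A^T=I/2,\qquad \Gamma=\tfrac43\operatorname{diag}(1,\rho^2,\dots,\rho^{2T-2}).
\]
Hence $t_*\le T$, $\|\Sigma\|\asymp1$ and $\sigma_e\asymp\sqrt T$. Since $S(\omega)$ has rank one, \eqref{eq:he} gives $\tau=h\lesssim T$. If $v$ is a unit eigenvector of $\Pi$ with eigenvalue $e^{2\pi\ii j/T}$, then for $\omega\in I_j$,
\[
v^*S(\omega)v=\frac{\rho^{2T-2}}{T\,|e^{\ii\omega}-\rho e^{2\pi\ii j/T}|^2}\ge\frac1{4T}\Big(\frac T7\Big)^2 .
\]
Thus every $s_j$ is of order $T$, and $R(\delta)^2\asymp T\log(T/\delta)$. For $N\gtrsim T\log(2T)$, the median error is of order $\sqrt{T\log(2T)/N}$.

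On this system the bound of \cite{oo} is at least of order $T/\sqrt N$. So is the peak-level bound $\sqrt{h(Tp+m)/N}$. The least-squares bound in \cite[Section 3]{sbr} is the empirical noise level times at least $\sqrt{T(p+m)/N}$, which is again of order $T/\sqrt N$. In the other direction, replacing $\sigma_e$ by $\sigma_e/\sqrt T$ in \cite{oo} would give an error $O(\sqrt{T/N})$ for $N\ge T^2$. Theorem \ref{thm:main}(ii) shows that this is false for large $T$.

\medskip\noindent\textbf{Slow noise.} Let $T=1$, $m=n=p$, $B=0$, $A=\rho I$ and $\Sigma_w=(1-\rho^2)I$. Here $\rho=2^{-1/t}$ for an integer $1\le t\le e^p$. At $\delta=1/2$ we have $t_*=t$, $N_*\asymp tp$ and $R^2\asymp p$. Suppose $N\ge c\max\{p,t\}$ with $c$ large, and put $\Xi=[x_1,\dots,x_N]$. The coordinates of $N^{-1/2}\sum_sx_s$ are independent Gaussians of variance
\[
\frac{1-\rho^2}N\sum_{k=1}^{N-1}\Big(\frac{1-\rho^k}{1-\rho}\Big)^2\gtrsim t .
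\]
So $\|\Xi\|\gtrsim\sqrt{tp}$ with probability at least $0.9$. The matrix $U$ is independent of $\Xi$ and has i.i.d.\ entries. Each of the events $\|\Xi U\|\gtrsim\sqrt p\,\|\Xi\|$ and $\|U\|^2\le2N$ therefore has probability at least $0.9$. The median error is then at least of order $p\sqrt t/N\asymp\sqrt{N_*/N}\,R/\sqrt N$, which matches Theorem \ref{thm:main}(i) when $N\le N_*$.

\section{Conclusions}
For a stable system with Gaussian inputs and noise, the spectral norm error of the least-squares Markov parameters has order $R(\delta)/(\sigma_u\sqrt N)$ as soon as $N\gtrsim N_*$. For shorter trajectories we proved two upper bounds, but not a lower bound that matches them on every system. Finding one is a natural next step. It would also be useful to know the sharp leading constant, and to treat non-Gaussian inputs, since our comparison arguments rely on Gaussianity.

\appendix

\section{Proof of the Results on Learning Markov Parameters}
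Replacing $(u,B,D)$ by $(u/\sigma_u,\sigma_uB,\sigma_uD)$ multiplies $G$ and $\hat G$ by $\sigma_u$ and leaves $S$ and $\Gamma$ unchanged. We therefore take $\sigma_u=1$ in all proofs. When $U^*U$ is invertible,
\[
\hat G-G=M(U^*U)^{-1},\qquad M=\sum_{t=T}^{\bN}\xi_t\bar u_t^* .
\]
If $N\ge c_0T(p+\log(T/\delta))$, Lemma \ref{lem:toep} shows that with probability at least $1-\delta/3$,
\begin{equation}\label{eq:sandwich}
\frac{\|M\|}{2N}\le\|\hat G-G\|\le\frac{2\|M\|}N .
\end{equation}
It remains to estimate $M$. Let $\zeta^{(1)},\dots,\zeta^{(p)}$ be independent copies of $\zeta$, and define the Gaussian matrix
\begin{equation}\label{eq:X}
X=[X_0,\dots,X_{T-1}]\in\R^{m\times Tp},\qquad X_k=[\zeta_k^{(1)},\dots,\zeta_k^{(p)}].
\end{equation}
Write $R_q=R(e^{-q})$. Appendix \ref{app:cross} compares $M$ with $\sqrt N X$. Appendix \ref{app:X} proves $\|X\|_{L_q}\asymp R_q$, using the matrix estimates of Appendix \ref{app:col}.

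We use the following standard facts; see \cite{lt} when no other source is given. Gaussian vectors are centered, complex ones are circularly symmetric, and $g$ is a standard real Gaussian vector.
\begin{itemize}
\item \emph{Comparison.} If $Y,Y'$ are Gaussian and $\Cov(Y)\preceq\Cov(Y')$, then $\E\phi(Y)\le\E\phi(Y')$ for convex $\phi$. Also $\Pro(\|Y-Y_0\|<r)\le\Pro(\|Y\|<r)$ for every fixed $Y_0$ \cite{and}.
\item \emph{Concentration.} If $Y$ is Gaussian with $\|\Cov(Y)\|\le\sigma^2$, its spectral and Frobenius norms deviate from their means by $O(\sigma\sqrt q)$ in $L_q$. The largest of $k$ such deviations is $O(\sigma\sqrt{q+\log k})$ in $L_q$.
\item \emph{Sudakov minoration.} If $k$ jointly Gaussian real variables have pairwise $L_2$ distances at least $\sigma$, their maximum has mean $\gtrsim\sigma\sqrt{\log k}$.
\item \emph{Hanson--Wright} \cite{rv}. With probability at least $1-2e^{-x}$, $|g^*Wg-\tr W|\lesssim\|W\|_F\sqrt x+\|W\|x$.
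\item \emph{Polynomials.} Suppose the entries of a nonzero $Y$ are all linear forms in $g$, or all mean-zero quadratic forms in $g$. Hypercontractivity gives $\|Y\|_{L_{2q}}\le3\|Y\|_{L_q}$ for $q\ge2$. By \cite[Theorem 8]{cw}, $\Pro(\|Y\|\le\epsilon\|Y\|_{L_2})\lesssim\sqrt\epsilon$.
\end{itemize}

\begin{lemma}\label{lem:tail}
Let $Y$ be as in the last item, with $\|Y\|_{L_q}\ge\kappa R_q$ for all $q\ge2$. Then $\Pro(\|Y\|\ge c\kappa R(\delta))\ge3\delta/2$ for all $0<\delta\le1/2$.
\end{lemma}
\begin{proof}
Put $q=\frac13\log\frac1{2\delta}$. If $q\ge2$, then $R(\delta)\le2R_q$, and the Paley--Zygmund inequality for $\|Y\|^q$ gives
\[
\Pro\big(\|Y\|\ge\tfrac12\|Y\|_{L_q}\big)\ge(1-2^{-q})^2\,9^{-q}\ge e^{-3q}=2\delta .
\]
If $q<2$, then $R(\delta)\le2R_2$, and the small-ball bound gives $\Pro(\|Y\|\ge c'\|Y\|_{L_2})\ge3/4\ge3\delta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
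For (i), take $q=2+\log(1/\delta)$, so that $R_q\le2R(\delta)$. Lemma \ref{lem:upper} gives $\|M\|_{L_q}\lesssim\sqrt{N+N_*}\,R(\delta)$. By Markov's inequality, $\|M\|\le e\|M\|_{L_q}$ outside an event of probability $e^{-q}<\delta/2$. Now apply \eqref{eq:sandwich}.

For (ii), we may assume $R(\delta)>0$. Lemma \ref{lem:lower} gives $\|M\|_{L_q}\gtrsim\sqrt NR_q$ for all $q\ge2$. The entries of $M$ are mean-zero quadratic forms, because $\xi_t$ is independent of $\bar u_t$. By Lemma \ref{lem:tail}, $\|M\|\gtrsim\sqrt NR(\delta)$ with probability at least $3\delta/2$. This event and \eqref{eq:sandwich} hold together with probability at least $7\delta/6$. \qed

\subsection{Proofs of Theorem \ref{thm:simple} and Corollary \ref{cor}}
For the theorem, repeat the proof of (i), using \eqref{eq:dec2} and Lemma \ref{lem:nomix} in place of Lemma \ref{lem:upper}.

For the corollary, the matrix $M'(\zeta)$ in \eqref{eq:dec2} is linear in $\zeta$. We may thus apply Lemma \ref{lem:nomix} separately to the stationary versions of the three terms in \eqref{eq:res}. The last two take values in the range of $C$, whose dimension is at most $d$.

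For $z_t$ we have $\|\Sigma\|=h=\sigma_z^2$ and $\tau=m\sigma_z^2$. For $F\bar w_t$ we have $\|\Sigma\|=\sigma_w^2\|F\|^2$, $h=\sigma_w^2\|F\|_{\mathcal H_\infty}^2$ and $\tau\le dh$. For the state term, $\|\Sigma\|\le\|CA^{T-1}\|^2\|\Gamma\|\le\sigma_e^2/T$. Summing its autocovariances, and using $1-\rho^{2T}\le2T(1-\rho)$ and $\Phi\ge1$, gives
\begin{equation}\label{eq:he}
h\le\|CA^{T-1}\|^2\,\frac{2\Phi\|\Gamma\|}{1-\rho(A)}\le4\sigma_e^2 .
\end{equation}
The spectral density of this term has rank at most $d$, and at most $p$ if $\sigma_w=0$. So $\tau\le dh$, and $\tau\le ph$ if $\sigma_w=0$. Substitution gives $R_z'$, $R_w'$ and $R_e'$. \qed

\section{Proof of the Lower Bound for Arbitrary Estimators}
We prove Theorem \ref{thm:minimax}. The response of the fixed system to $u$ is known, so we may assume $B=0$ and $D=0$. Then $G=0$, $R=R^0$ and $t_*=t_*^0$. The idea is to choose a prior on $\Delta$ that can be absorbed into the noise.

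\emph{The prior.} Write $(w_t,z_t)$ as a fixed linear image of a standard Gaussian $\varepsilon_t\in\R^{n+m}$. Given $e=(e_0,\dots,e_{T-1})$, run the system from state zero at time $0$, with $e_t$ in place of $\varepsilon_t$. Let $\mathcal V$ be the subspace of those $e$ for which the state at time $T$ is zero. For $e^{(1)},\dots,e^{(p)}\in\mathcal V$, let $E=[E_0,\dots,E_{T-1}]$, where $E_k$ has columns $e_k^{(i)}$. Arrange the $p$ output sequences in the same way to form $\Delta(E)\in\R^{m\times Tp}$.

These responses vanish from time $T$ on. By superposition, replacing $\varepsilon_t$ by $\varepsilon_t+E\bar u_t$ turns $y_t$ into $y_t+\Delta(E)\bar u_t$. It is therefore enough to treat estimators that observe $(u_t,\ \varepsilon_t+E\bar u_t)_{t\le\bN}$. Give $E$ the prior $\Nn(0,I/N)$ on $\mathcal V^p$. The posterior is a translate of a Gaussian with precision form
\[
N\|E\|_F^2+\sum_{t=1}^{\bN}\|E\bar u_t\|^2 .
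\]
By \eqref{eq:toepq} and Markov's inequality, this is at most $cN\|E\|_F^2$ on an event of probability at least $2/3$ that depends only on $u$. Let $X^\circ$ have the law of $\Delta(E)$ for a standard Gaussian $E$ on $\mathcal V^p$. On that event, the posterior covariance of $\Delta(E)$ dominates $\Cov(X^\circ)/(cN)$. Anderson's inequality gives
\begin{equation}\label{eq:bayes}
\Pro\big(\|\tilde G-\Delta(E)\|\ge r/\sqrt{cN}\big)\ge\tfrac23\,\Pro(\|X^\circ\|\ge r).
\end{equation}

\emph{The size of $X^\circ$.} Let $\tilde x_t$ be the stationary state, so that $\zeta_t=C\tilde x_t+z_t$. The matrix $X^\circ$ consists of $p$ independent sequences. The covariance of each is the conditional covariance of $(\zeta_0,\dots,\zeta_{T-1})$ given $(\tilde x_0,\tilde x_T)$.

Let $f$ be a linear function of $(\zeta_k)_{t_*\le k<T-t_*}$. Let $f_0$ and $f_1$ be linear functions of $\tilde x_0$ and $\tilde x_T$. By \eqref{eq:mix}, the correlation of $f$ with each of them is at most $1/2$ in absolute value, and their mutual correlation is at most $1/16$. Hence
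\[
\big(\E f(f_0+f_1)\big)^2\le\tfrac12\,\E f^2\,(\E f_0^2+\E f_1^2)\le\tfrac8{15}\,\E f^2\,\E(f_0+f_1)^2 .
\]
Conditioning thus leaves at least $7/15$ of the variance of $f$. So the middle $T-2t_*\ge T/2$ blocks of $X^\circ$ have covariance at least $7/15$ times that of the same blocks of $X$. Two translates of these blocks cover $X$. Comparison, stationarity and Lemma \ref{lem:Xlower} give $\|X^\circ\|_{L_q}\ge\frac13\|X\|_{L_q}\gtrsim R_q$ for all $q\ge2$.

By Lemma \ref{lem:tail}, the right side of \eqref{eq:bayes} is at least $\delta$ for $r=c'R(\delta)$. The left side is an average over $E$, so some value of $E$ gives probability at least $\delta$. \qed

\section{Conditioning of the Data Matrix}
For a finitely supported sequence $a=(a_s)_{s\in\mathbb Z}$ in $\R^p$, let $\Tc_\ell(a)$ be the matrix with rows $[a_t^*,\dots,a_{t-\ell+1}^*]$, $t\in\mathbb Z$. The next lemma is essentially \cite[Theorem 2.1]{dm}; see also \cite{dmr,lee}. We include a short proof of the form we need.

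\begin{lemma}\label{lem:toep}
Let $a_s$ be i.i.d.\ $\Nn(0,I_p)$ on an interval of $K$ integers, and zero elsewhere. For $q\ge1$,
\begin{equation}\label{eq:toepq}
\|\Tc_\ell(a)\|_{L_q}\lesssim\sqrt{K+\ell(p+q+\log\ell)} .
\end{equation}
If $N\ge c_0T(p+\log(T/\delta))$, then $\frac N2I\preceq U^*U\preceq2NI$ with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
Put $\psi_k=\min\{1,(2-|k|/\ell)_+\}$ and
\[
f(\omega)=\sum_{s,s'}\psi_{s-s'}e^{\ii(s-s')\omega}a_sa_{s'}^*-KI .
\]
The matrix $\Tc_\ell(a)^*\Tc_\ell(a)-KI$ is block Toeplitz, and its blocks are Fourier coefficients of $f$. Its norm is thus at most $\sup_\omega\|f(\omega)\|$. The function $f$ is a Hermitian trigonometric polynomial of degree less than $2\ell$. By Bernstein's inequality and a net argument, $\sup\|f\|\le4\max|v^*f(\omega)v|$, where the maximum runs over $13\ell$ equally spaced frequencies and at most $9^{2p}$ unit vectors $v\in\mathbb C^p$.

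Each $v^*f(\omega)v$ is a quadratic form in $a$ minus its mean. Since $\sum_k\psi_k=3\ell$, the matrix of this form has spectral norm at most $3\ell$ and squared Frobenius norm at most $3\ell K$. By Hanson--Wright and a union bound, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:toep}
\|\Tc_\ell(a)^*\Tc_\ell(a)-KI\|\lesssim\sqrt{K\ell\lambda}+\ell\lambda,\qquad\lambda=p+\log\ell+x .
\end{equation}
Integrating gives \eqref{eq:toepq}.

Now take $a=(u_s)_{1\le s\le\bN}$ and $\ell=T$. Apart from the rows of $U$, the matrix $\Tc_T(a)$ has $T-1$ nonzero rows at each end. Each of these two groups is a submatrix of $\Tc_T(a')$ for a piece $a'$ of length $T-1$. Three applications of \eqref{eq:toep} with $x=\log(9/\delta)$ give $\|U^*U-NI\|\lesssim\sqrt{NT\lambda}+T\lambda$. For large $c_0$ this yields $\|U^*U-NI\|\le N/2$.
\end{proof}

\section{Bounding the Correlation of Inputs and Residuals}\label{app:cross}
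Extend $(u_s,w_s,z_s)$ to all $s\in\mathbb Z$. Build the stationary state $\tilde x_t$ and the stationary residual $\zeta_t$ from these variables, and let $\Fc_t$ be generated by those with $s<t$. Then $\xi_t=\zeta_t-\E[\zeta_t\mid\Fc_1]$ for $t\ge T$.

Let $g$ be a standard Gaussian vector that generates the inputs and noises at times $1,\dots,\bN$, and let $g'$ be an independent copy. We use the standard decoupling by rotation. For a matrix-valued bilinear map $\beta$ and $g_\pm=(g\pm g')/\sqrt2$,
\[
\beta(g_+,g_+)-\beta(g_-,g_-)=\beta(g,g')+\beta(g',g).
\]
The vectors $g_\pm$ are independent and standard. If $\E\beta(g,g)=0$, Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:dec}
\|\beta(g,g)\|_{L_q}\le\|\beta(g,g')+\beta(g',g)\|_{L_q}\le2\|\beta(g,g)\|_{L_q}.
\end{equation}
Apply the first inequality with $\beta(g,g')=\sum_t\xi_t(g)\bar u_t(g')^*$. Then use Jensen's inequality to add the independent term $\E[\zeta_t\mid\Fc_1]$ to $\xi_t$. We obtain
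\begin{equation}\label{eq:dec2}
\|M\|_{L_q}\le2\|M'(\zeta)\|_{L_q},\qquad M'(\zeta)=\sum_{t=T}^{\bN}\zeta_t(\bar u'_t)^*,
\end{equation}
where $u'$ is an independent copy of the input, set to zero outside $[1,\bN]$.

For a finitely supported sequence $a$, let $Q(\zeta,a)$ be the $m\times Tp$ matrix with blocks $\sum_s\zeta_{s+k}a_s^*$, $0\le k<T$. Then $Q(\zeta,u')=\sum_{t\in\mathbb Z}\zeta_t(\bar u_t')^*$ differs from $M'(\zeta)$ by two boundary sums. Each is the product of a matrix of $T-1$ consecutive values of $\zeta$ and an independent submatrix of $\Tc_T(u')$. The first factor is distributed as a submatrix of $X$, so
\begin{equation}\label{eq:bdry}
\|M'(\zeta)\|_{L_q}\le\|Q(\zeta,u')\|_{L_q}+2\|X\|_{L_q}\|\Tc_T(u')\|_{L_q}.
\end{equation}

\subsection{The Upper Bound with a Mixing Time}
Let $f$ be a linear function of $\tilde x_{t'}$ and of the inputs and noises from time $t'$ on, where $t'\ge t+kt_*$. Then
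\begin{equation}\label{eq:mix}
\|\E[f\mid\Fc_t]\|_{L_2}\le2^{-k}\|f\|_{L_2}.
\end{equation}
Indeed, the state recursion lets us take $t'=t+kt_*$. Write $f=b^*\tilde x_{t'}+f'$ with $f'$ independent of $\Fc_{t'}$. Then $\E[f\mid\Fc_t]=b^*A^{kt_*}\tilde x_t$ has variance at most $4^{-k}b^*\Gamma b\le4^{-k}\E f^2$. By \eqref{eq:res}, the bound \eqref{eq:mix} applies to every linear function of $(\zeta_s)_{s\ge t+kL}$.

For $H=[H_0,\dots,H_{T-1}]\in\R^{m\times Tp}$, put
\[
\chi_s=\sum_{k=0}^{T-1}H_k^*\zeta_{s+k}\in\R^p,\qquad v(H)=\E\|\chi_s\|^2=\E\langle H,X\rangle^2 .
\]
Note that $\langle H,Q(\zeta,a)\rangle=\sum_sa_s^*\chi_s$.

\begin{lemma}\label{lem:cov}
For every deterministic real $a$ and every $H$, we have $\E(\sum_sa_s^*\chi_s)^2\le7\|\Tc_L(a)\|^2v(H)$.
\end{lemma}
\begin{proof}
The block sum $f_t=\sum_{s=t}^{t+L-1}a_s^*\chi_s$ is $\Fc_{t+2L}$-measurable and linear in $(\zeta_s)_{s\ge t}$. By \eqref{eq:mix}, the correlation of $f_t$ and $f_{t+(2+k)L}$ is at most $2^{-k}$ in absolute value. The correlation matrix of $(f_{t+bL})_{b\in\mathbb Z}$ therefore has absolute row sums at most $7$. So for every $t$,
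\[
\E\Big(\sum_sa_s^*\chi_s\Big)^2=\E\Big(\sum_bf_{t+bL}\Big)^2\le7\sum_b\E f_{t+bL}^2 .
\]
Average this over $0\le t<L$. Let $W$ be the covariance of $(\chi_{L-1},\dots,\chi_0)$, so that $\tr W=Lv(H)$. By stationarity, the average of the right side equals
\[
\frac7L\sum_{t\in\mathbb Z}\E f_t^2=\frac7L\tr\big(W\,\Tc_L(a)^*\Tc_L(a)\big)\le7\|\Tc_L(a)\|^2v(H).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
For $q\ge2$, we have $\|M\|_{L_q}\lesssim\sqrt{N+L(p+q+\log L)}\;R_q$.
\end{lemma}
\begin{proof}
Given $u'$, the matrix $Q(\zeta,u')$ is Gaussian. Lemma \ref{lem:cov} says that its covariance is at most $7\|\Tc_L(u')\|^2\Cov(X)$. By comparison,
\[
\|Q(\zeta,u')\|_{L_q}\le\sqrt7\,\|\Tc_L(u')\|_{L_q}\|X\|_{L_q}.
\]
Combine this with \eqref{eq:dec2}, \eqref{eq:bdry}, \eqref{eq:toepq} and Lemma \ref{lem:Xupper}.
\end{proof}

\subsection{The Lower Bound}
The last step of the next proof applies Sudakov minoration conditionally, as is usual for Gaussian chaos \cite{tal}.

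\begin{lemma}\label{lem:lower}
If $N\ge cL\log(2T)$ with $c$ large enough, then $\|M\|_{L_q}\gtrsim\sqrt NR_q$ for all $q\ge2$.
\end{lemma}
\begin{proof}
\emph{Removing the boundary.} Every monomial in $M$ is a product of two distinct coordinates of $g$. Setting some coordinates to zero is therefore a conditional expectation, and cannot increase $\|M\|_{L_q}$. Set to zero all inputs and noises before time $T$, and all inputs after time $N$. The resulting matrix $M^\circ$ satisfies
\[
\langle H,M^\circ\rangle=\sum_{s=T}^Nu_s^*\chi_s^\circ,\qquad\chi_s^\circ=\chi_s-\E[\chi_s\mid\Fc_T].
\]
Here we used that $\chi_s$ involves no input from time $s$ on.

Write this sum as $g^*W_Hg$, where $W_Hg$ has $\chi_s^\circ$ in the position of $u_s$ for $T\le s\le N$, and zeros elsewhere. List the noise coordinates of $g$ first and then the inputs in time order. Then $W_H$ is strictly triangular. By \eqref{eq:mix}, $\E\|\chi_s^\circ\|^2\ge\frac34v(H)$ for $s\ge T+L$. Since $N\ge6L$,
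\begin{equation}\label{eq:frob}
\E\langle H,M^\circ\rangle^2=\|W_H\|_F^2=\sum_{s=T}^N\E\|\chi_s^\circ\|^2\ge\frac N2v(H).
\end{equation}
Passing from $\chi$ to $\chi^\circ$ reduces variances. Lemma \ref{lem:cov} and $\|\Tc_L(a)\|^2\le L\|a\|^2$ therefore give
\begin{equation}\label{eq:op}
\|W_H\|^2=\sup_{\|a\|=1}\E\Big(\sum_{s=T}^Na_s^*\chi_s^\circ\Big)^2\le7Lv(H).
\end{equation}

\emph{The first two terms of $R_q$.} Inequality \eqref{eq:frob} says that $\Cov(M^\circ)\succeq\frac N2\Cov(X)$. By Lemma \ref{lem:Xlower}(a),
\[
\|M^\circ\|_{L_q}^2\gtrsim N\big(Tp\|\Sigma\|+\max_j\tr S_j\big).
\]

\emph{The third term.} Define $Y$ by $\langle H,Y\rangle=(g')^*(W_H+W_H^*)g$. By \eqref{eq:dec}, $\|Y\|_{L_q}\le2\|M^\circ\|_{L_q}$. Given $g$, the matrix $Y$ is Gaussian, and $\langle H,Y\rangle$ has variance $\|(W_H+W_H^*)g\|^2$. Triangularity and \eqref{eq:frob} give $\|W_H+W_H^*\|_F^2\ge Nv(H)$, while \eqref{eq:op} gives $\|W_H+W_H^*\|^2\le28Lv(H)$. By Hanson--Wright, for each fixed $H$,
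\begin{equation}\label{eq:condvar}
\E[\langle H,Y\rangle^2\mid g]\ge\frac N2v(H)\quad\text{with probability at least }1-2e^{-c'N/L}.
\end{equation}
Fix $1\le j\le T$ and take the set $\Lambda_j$ of Lemma \ref{lem:Xlower}(b). Apply \eqref{eq:condvar} to the real and imaginary parts of all differences of elements of $\Lambda_j$. There are at most $2(T+1)^2$ of these. So with probability at least $1/2$,
\[
\E[\,|\ell(Y)-\ell'(Y)|^2\mid g]\ge Ns_j/12\qquad\text{for all distinct }\ell,\ell'\in\Lambda_j .
\]
Applying Lemma \ref{lem:Xlower}(c) conditionally on $g$ gives $\|Y\|_{L_q}\gtrsim\sqrt{Ns_j(q+\log j)}$. Take the maximum over $j$.
\end{proof}

\subsection{The Upper Bound without a Mixing Time}
\begin{lemma}\label{lem:nomix}
Let $\zeta$ be any stationary Gaussian process that is independent of $u'$, has a continuous spectral density, and takes values in a subspace of dimension at most $d$. Define $\Sigma,\tau,h$ from its spectral density. If $q\ge2$ and $N\ge T(p+q+\log T)$, then
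\[
\|M'(\zeta)\|_{L_q}\lesssim\sqrt{N(Tp\|\Sigma\|+\theta^2)},\qquad\theta^2=\tau+h(q+\log d).
\]
\end{lemma}
\begin{proof}
We may take $m=d$. We first treat the boundary term in \eqref{eq:bdry}. For $j\le d^2$ we have $s_j\log j\le2h\log d$. For $j>d^2$ we have $s_j\le T\tr\Sigma/j\le T\|\Sigma\|/\sqrt j$. Hence $R_q^2\lesssim Tp\|\Sigma\|+\theta^2$, and Lemma \ref{lem:Xupper} and \eqref{eq:toepq} give the required bound for that term.

To bound $Q(\zeta,u')$, form complex versions $\tilde\zeta,\tilde u$ of $\zeta,u'$ as at the start of Appendix \ref{app:X}, whose notation $Z,\alpha,\Omega_r$ we use. By Jensen's inequality, $\|Q(\zeta,u')\|_{L_q}\le2\|Q(\tilde\zeta,\tilde u)\|_{L_q}$. Let $\kappa=\lceil\bN/T\rceil$ and $K=\kappa T$. Then $\bN\le K\le3N$ and $\kappa\ge p+q+\log T$.

Split each band $I_j$ into $\kappa$ cells $I_l'=[2\pi l/K,2\pi(l+1)/K)$. On $I_l'$, write $\omega=2\pi(l+\alpha'(\omega))/K$. Expand $e^{\ii k\omega}$ by \eqref{eq:taylor}, and expand $e^{\ii s\omega}$ in the same way on the cells. This gives
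\begin{equation}\label{eq:double}
Q(\tilde\zeta,\tilde u)=\sum_{r,r'\ge0}\frac{(2\pi\ii)^{r+r'}}{r!\,r'!}\,Y^{(r,r')}\Omega_r ,
\end{equation}
where block $j$ of $Y^{(r,r')}$ is $\sum_{l:\,I_l'\subset I_j}f_l\eta_l^*$, with
\[
f_l=\sqrt K\int_{I_l'}\alpha^r(\alpha')^{r'}dZ,\qquad\eta_l=\frac1{\sqrt K}\sum_{s=1}^{\bN}(s/K)^{r'}e^{-2\pi\ii sl/K}\tilde u_s .
\]
Fix $r,r'$ and write $Y=Y^{(r,r')}$. The $f_l$ are independent. Their covariances have norm at most $h$, trace at most $\tau$, and sum at most $K\Sigma$. The vector $(\eta_l)_l$ is independent of them and has covariance at most $I$. By comparison we may replace it by a standard complex Gaussian vector.

Let $P_j$ have as columns the $\kappa$ vectors $f_l$ of band $j$, and let $P=[P_0,\dots,P_{T-1}]$. Given $P$, the matrix $Y$ has independent columns, $p$ of them with each covariance $P_jP_j^*$. Apply the better of Lemmas \ref{lem:col1} and \ref{lem:col2}. Since $\sqrt{\log p}\,\|P_j\|\le\sqrt p\,\|P\|$,
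\[
\big(\E[\|Y\|^q\mid P]\big)^{1/q}\lesssim\sqrt p\,\|P\|+\max_j\|P_j\|_F+\sqrt\mu\,\max_j\|P_j\|,\qquad\mu=q+\log\min\{d,T\}.
\]
The columns of $P$ are independent too. Lemma \ref{lem:col1}, concentration and $q+\log T\le\kappa$ give
\[
\|P\|_{L_q}\lesssim\sqrt{K\|\Sigma\|}+\theta,\qquad\big\|\max_j\|P_j\|_F\big\|_{L_q}\lesssim\sqrt{\kappa\tau},\qquad\big\|\max_j\|P_j\|\big\|_{L_q}\lesssim\sqrt{\kappa h}+\theta .
\]
Now $p\le\kappa$, $\mu\le\kappa$ and $h\mu\le\theta^2$. Therefore $\|Y\|_{L_q}\lesssim\sqrt{\kappa(Tp\|\Sigma\|+\theta^2)}$. Finally sum \eqref{eq:double}, using $\|\Omega_r\|\le\sqrt T$ and $\kappa T\le3N$.
\end{proof}

\section{The Norm of a Stationary Gaussian Matrix}\label{app:X}
In this appendix $\zeta$ is any stationary Gaussian process with a continuous spectral density $S$. The matrix $X$ and the quantity $R_q$ are defined from it as before.

Let $\zeta'$ be an independent copy of $\zeta$. The complex process $\tilde\zeta=(\zeta+\ii\zeta')/\sqrt2$ is circularly symmetric and has the same covariance as $\zeta$. In law, $\tilde\zeta_t=\int_0^{2\pi}e^{\ii t\omega}dZ(\omega)$, where $Z$ has independent complex Gaussian increments of covariance $S(\omega)\,d\omega/(2\pi)$. On $I_j$, write $\omega=2\pi(j+\alpha(\omega))/T$ with $0\le\alpha<1$. We move frequencies to the grid by Taylor expansion, a device from the theory of nonharmonic Fourier series \cite{ds}:
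\begin{equation}\label{eq:taylor}
e^{\ii k\omega}=e^{2\pi\ii jk/T}\sum_{r\ge0}\frac{(2\pi\ii)^r}{r!}(k/T)^r\alpha(\omega)^r .
\end{equation}
Put $\Omega_r=[e^{2\pi\ii jk/T}(k/T)^r]_{0\le j,k<T}\otimes I_p$. It satisfies $\|\Omega_r\|\le\sqrt T$.

\begin{lemma}\label{lem:Xupper}
For $q\ge2$, we have $\|X\|_{L_q}\lesssim R_q$.
\end{lemma}
\begin{proof}
It suffices to bound the matrix $\tilde X$ built from copies of $\tilde\zeta$. By \eqref{eq:taylor},
\[
\tilde X=\sum_{r\ge0}\frac{(2\pi\ii)^r}{r!}\,Y^{(r)}\frac{\Omega_r}{\sqrt T},
\]
where $Y^{(r)}$ has the $Tp$ independent columns $\sqrt T\int_{I_j}\alpha^rdZ^{(i)}$. Their covariances are at most $S_j$, and $\sum_jS_j=T\Sigma$. Lemma \ref{lem:col2} gives
\[
\|Y^{(r)}\|_{L_q}^2\lesssim Tp\|\Sigma\|+\max_j\tr S_j+\max_js_j\big(q+\log(jp)\big)\lesssim R_q^2,
\]
since $s_1\log p\le Tp\|\Sigma\|$. Sum over $r$.
\end{proof}

\begin{lemma}\label{lem:Xlower}
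Let $q\ge2$ and $1\le j\le T$.
\begin{enumerate}
\item[(a)] Every real random matrix $Y$ with $\Cov(Y)\succeq\Cov(X)$ has $\E\|Y\|^2\gtrsim Tp\|\Sigma\|+\max_l\tr S_l$.
\item[(b)] There is a set $\Lambda_j$ of $1+\lceil j/5\rceil$ complex linear functionals, one of them zero, such that $|\ell(Y)|\le\|Y\|$ for all $Y$ and $\E|\ell(X)-\ell'(X)|^2\ge s_j/6$ for all distinct $\ell,\ell'\in\Lambda_j$.
\item[(c)] If $Y$ is a real Gaussian matrix with $\E|\ell(Y)-\ell'(Y)|^2\ge\sigma^2$ for all distinct $\ell,\ell'\in\Lambda_j$, then $\|Y\|_{L_q}\gtrsim\sigma\sqrt{q+\log j}$.
\end{enumerate}
In particular, $\|X\|_{L_q}\gtrsim R_q$.
\end{lemma}
\begin{proof}
Let $\omega_l$ be the midpoint of $I_l$. Let $b_l\in\mathbb C^{Tp}$ be the unit vector $T^{-1/2}(e^{-\ii k\omega_l})_{0\le k<T}\otimes e_1$, where $e_1$ is the first basis vector of $\R^p$. Then $Xb_l=T^{-1/2}\sum_ke^{-\ii k\omega_l}\zeta_k^{(1)}$ has frequency response
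\[
\varphi_l(\omega)=T^{-1/2}\sum_{k=0}^{T-1}e^{\ii k(\omega-\omega_l)} .
\]
The formula for the Dirichlet kernel gives $|\varphi_l|\ge\frac2\pi\sqrt T$ on $I_l$. It also gives $|\varphi_{l'}|\le\frac15\sqrt T$ on $I_l$ whenever $l$ and $l'$ are at cyclic distance at least $3$.

(a) For a top unit eigenvector $v$ of $\Sigma$, we have $\E\|v^*X\|^2=Tp\|\Sigma\|$. Also
\[
\E\|Xb_l\|^2=\frac1{2\pi}\int|\varphi_l|^2\tr S\ge\frac4{\pi^2}\tr S_l .
\]
Both $\|v^*Y\|^2$ and $\|Yb_l\|^2$ are sums of squares of real linear functionals of $Y$. So these lower bounds pass from $X$ to $Y$.

(b) Among the $j$ bands with the largest $\|S_l\|$, greedily choose $\lceil j/5\rceil$ at pairwise cyclic distance at least $3$. For each of them put $\ell_l(Y)=v_l^*Yb_l$, where $v_l$ is a top unit eigenvector of $S_l$. Restrict the spectral integral to $I_l$ and use the triangle inequality:
\[
\|\ell_l(X)-\ell_{l'}(X)\|_{L_2}\ge\Big(\frac1{2\pi}\int_{I_l}\big\|(\varphi_lv_l^*-\varphi_{l'}v_{l'}^*)S^{1/2}\big\|^2\Big)^{1/2}\ge\Big(\frac2\pi-\frac15\Big)\|S_l\|^{1/2}\ge\sqrt{s_j/6}.
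\]
The same bound holds with the zero functional in place of $\ell_{l'}$.

(c) Let $Y'$ be an independent copy of $Y$. The real Gaussian variables $\operatorname{Re}\ell(Y)+\operatorname{Im}\ell(Y')$, $\ell\in\Lambda_j$, are $\sigma$-separated in $L_2$. They are bounded in absolute value by $\|Y\|+\|Y'\|$. Sudakov minoration gives the term $\sigma\sqrt{\log j}$. The $L_q$ norm of any nonzero one gives the term $\sigma\sqrt q$.
\end{proof}

\section{Gaussian Matrices with Independent Columns}\label{app:col}
Let $Y$ have finitely many independent complex Gaussian columns $y_j\in\mathbb C^d$, with covariances $V_j$ ordered so that $\|V_1\|\ge\|V_2\|\ge\cdots$. Put
\[
a=\Big\|\sum_jV_j\Big\|,\qquad b=\max_j\tr V_j .
\]
For diagonal $V_j$, the two lemmas below are due to Bandeira and van Handel \cite{bvh} and to Lata{\l}a, van Handel and Youssef \cite{lvhy}, and we follow their strategies. Our band covariances need not commute, and the general inequalities of \cite{bbvh} would cost extra logarithms, so we give full proofs. The bound on a single Wick term uses the kind of operator Cauchy--Schwarz argument found in \cite{ht,buch}. These lemmas serve as tools, and we make no claim of priority for them.

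\begin{lemma}\label{lem:col1}
For $q\ge1$, we have $\|Y\|_{L_q}\lesssim\sqrt a+\sqrt b+\sqrt{\|V_1\|(q+\log d)}$.
\end{lemma}
\begin{proof}
Scale so that $\|V_1\|=1$. Then $a,b\ge1$, and we round both up to integers. Let $\gamma$ be the cycle $i\mapsto i+1$ on $\{1,\dots,k\}$. Wick's formula gives $\E\tr(YY^*)^k=\sum_\pi w_\pi$, a sum over permutations of $\{1,\dots,k\}$, where
\[
w_\pi=\sum_{j:\ j\circ\pi=j}\ \prod_{f\text{ cycle of }\gamma\pi}\tr\prod_{i\in f}V_{j_i}.
\]
Each inner product is taken in cyclic order. Call the cycles of $\pi$ \emph{labels} and those of $\gamma\pi$ \emph{faces}. The sum has one free index $j_\nu$ for each label $\nu$. We claim that, with $n_L$ labels and $n_F$ faces,
\begin{equation}\label{eq:wick}
|w_\pi|\le d\,a^{n_L}b^{n_F-1}.
\end{equation}

\emph{Merging the traces.} We write the product of traces as the trace of a single word of rectangular matrices. Each letter of the word has a label $\nu$ and depends only on $j_\nu$. It is either a \emph{plain} letter $I\otimes V_{j_\nu}^{1/2}\otimes I$, or a \emph{bracket} $I\otimes r_{j_\nu}$ or $I\otimes r_{j_\nu}^*$, where
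\[
r_j=\sum_{s=1}^dV_j^{1/2}e_s\otimes e_s,\qquad\|r_j\|^2=\tr V_j\le b,\qquad r_j^*(P\otimes I)r_j=\tr(V_jP).
\]
We maintain the following property: for each label present, its first and last occurrences are two distinct plain letters.

Start with one face, and write each factor $V_j$ as two plain letters. If some faces are still unused, one of them shares a label $\nu$ with a used face. Otherwise the union of the used faces would be invariant under $\pi$ and $\gamma\pi$, and hence under $\gamma$. Rotate this new face so that its trace reads $\tr(V_{j_\nu}P)$. Immediately after the first letter with label $\nu$, insert the string
\[
(I\otimes r_{j_\nu}^*)\,(I\otimes P\otimes I)\,(I\otimes r_{j_\nu})=\tr(V_{j_\nu}P)\,I ,
\]
writing each factor of $P$ as two plain letters. This multiplies the word by the required scalar. The new brackets lie between two plain letters with label $\nu$, and all other new letters are plain and come in pairs. So the property is preserved. The final word is a $d\times d$ matrix and contains $2(n_F-1)$ brackets.

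\emph{Summing over the indices.} Attach one auxiliary tensor factor to each label, with basis $(e_j)$ indexed by the columns of $Y$. Replace each letter $W(j_\nu)$ by
\[
\sum_jW(j)\otimes e_1e_j^*,\qquad\sum_jW(j)\otimes e_je_j^*,\qquad\text{or}\qquad\sum_jW(j)\otimes e_je_1^*,
\]
according as it is the first, an intermediate, or the last occurrence of $\nu$. The second tensor component acts on the factor attached to $\nu$. The product of the new letters is the sum of the word over all indices, tensored with a rank-one projection.

First and last occurrences are plain, so their replacements have norm $\|\sum_jV_j\|^{1/2}\le\sqrt a$. The other replacements are block diagonal. They have norm at most $\sqrt b$ for brackets and at most $1$ for plain letters. The summed word thus has norm at most $a^{n_L}b^{n_F-1}$, and taking its trace proves \eqref{eq:wick}.

\emph{Conclusion.} For a $b\times a$ standard complex Gaussian matrix $Y_0$, the Wick term of $\pi$ is exactly $a^{n_L}b^{n_F}$. Hence
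\[
\E\|Y\|^{2k}\le\frac db\,\E\tr(Y_0Y_0^*)^k\le d\,\E\|Y_0\|^{2k}.
\]
Use the standard bound $\|Y_0\|_{L_{2k}}\lesssim\sqrt a+\sqrt b+\sqrt k$ with $k=\lceil q+\log d\rceil$.
\end{proof}

\begin{lemma}\label{lem:col2}
For $q\ge1$, we have $\|Y\|_{L_q}\lesssim\sqrt a+\sqrt b+\max_j\sqrt{\|V_j\|(q+\log j)}$.
\end{lemma}
\begin{proof}
By concentration and scaling, it suffices to show $\|Y\|_{L_2}\lesssim1$ when $a,b\le1$ and $\|V_j\|\le1/(1+\log j)$.

Put $n_k=2^{10^k}$. We build increasing sets of columns $J_k$ and increasing subspaces $\mathcal E_k\subset\mathbb C^d$, with orthogonal projections $P_k$. Start with $J_0=\emptyset$ and $\mathcal E_{-1}=\mathcal E_0=\{0\}$. For $k\ge0$, let
\[
J_{k+1}=J_k\cup\{j\le n_k\}\cup\{j:\ \tr(P_kV_j)>n_k^{-5}\}.
\]
Obtain $\mathcal E_{k+1}$ by adding to $\mathcal E_k$ the eigenvectors of $\sum_{j\in J_{k+1}}V_j$ whose eigenvalues exceed $n_{k+1}^{-2}$.

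By induction, $|J_k|\le n_k$ and $\dim\mathcal E_k\le n_k^4$. Indeed, $\sum_j\tr(P_kV_j)\le n_k^4$ gives $|J_{k+1}|\le2n_k+n_k^9\le n_{k+1}$. Then $b\le1$ gives $\dim\mathcal E_{k+1}\le n_k^4+n_{k+1}^3\le n_{k+1}^4$.

The sets $J_k'=J_k\setminus J_{k-1}$, $k\ge1$, partition the columns. For $j\in J_k'$, split
\[
y_j=(P_k-P_{k-2})y_j+(I-P_k)y_j+P_{k-2}y_j .
\]
This gives $Y=Y_1+Y_2+Y_3$, and each summand has independent columns.

\emph{The matrix $Y_1$.} Let $Y_{1,k}$ be its block of columns $J_k'$. These columns lie in a space of dimension at most $n_k^4$. Their covariances have norm $\lesssim10^{-k}$, because $j>n_{k-2}$ when $k\ge2$. Lemma \ref{lem:col1} gives $\E\|Y_{1,k}\|\lesssim1$, and concentration gives $\operatorname{Var}\|Y_{1,k}\|\lesssim10^{-k}$. The variances are summable, so $\E\max_k\|Y_{1,k}\|^2\lesssim1$. Distinct blocks whose indices have the same parity have orthogonal ranges. Thus $\|Y_1\|\le2\max_k\|Y_{1,k}\|$ and $\|Y_1\|_{L_2}\lesssim1$.

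\emph{The matrix $Y_2$.} Its column covariances $V_j'$ satisfy $\tr V_j'\le1$ and $\sum_{j\in J_k'}V_j'\preceq n_k^{-2}I$. Hence $\|\E Y_2^*Y_2\|\le1$ and
\[
\E\|Y_2^*Y_2-\E Y_2^*Y_2\|_F^2=\sum_{j,l}\tr(V_j'V_l')\le2\sum_k\sum_{l\in J_k}\tr\Big(V_l'\sum_{j\in J_k'}V_j'\Big)\le2\sum_kn_k^{-1}\lesssim1 .
\]
It follows that $\|Y_2\|_{L_2}\lesssim1$.

\emph{The matrix $Y_3$.} The map $W\mapsto\|\E WW^*\|^{1/2}$ is a seminorm, so
\[
\|\E Y_3Y_3^*\|^{1/2}\le\sqrt a+\|Y_1\|_{L_2}+\|Y_2\|_{L_2}\lesssim1 .
\]
The columns of $Y_3$ in $J_k'$ vanish for $k\le2$. For $k\ge3$ they are outside $J_{k-1}$, so $\tr(P_{k-2}V_j)\le n_{k-2}^{-5}$. Therefore
\[
\E\|Y_3Y_3^*-\E Y_3Y_3^*\|_F^2=\sum_{k\ge3}\sum_{j\in J_k'}\big(\tr(P_{k-2}V_j)\big)^2\le\sum_{k\ge3}n_{k-2}^{-5}\,n_{k-2}^4\lesssim1 .
\]
Hence $\|Y_3\|_{L_2}\lesssim1$. Adding the three bounds proves the lemma.
\end{proof}

\end{document}
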